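\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\theoremstyle{remark}
\newtheorem{Conc}[Def]{Conclusion}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{\textbf{Regularization from finitely many measurements\\ and the Bakushinski{\u\i} veto}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} Under Gaussian white noise, convergent regularization is possible without knowing the noise level. We ask whether it can be carried out by a method that stops after finitely many measurements. For operators with dense range it cannot, and no other noise distribution helps. We then determine exactly which a priori information on the signal lifts this veto under white noise. A convergent method has to wait, up to one measurement, until no admissible signal fits the data exactly, and a terminating one exists if and only if this happens almost surely. For convex sets and freely chosen measurements the condition is that certain polar sets have infinite Gaussian width. For a norm bound and polynomially decaying singular values we construct a method which, among all convergent methods reading the singular coefficients in order, almost surely stops first. It is asymptotically as accurate as the best spectral cut-off.
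\end{quote}

\section{Introduction}

Suppose that a signal $x$ is to be recovered from $Y_\delta=Tx+\delta\Xi$ and that the noise level $\delta$ is unknown. If the noise is deterministic and the problem is ill-posed, the Bakushinski{\u\i} veto \cite{Bak} says that no method converges for all signals as $\delta\to0$. Becker \cite{Bec} showed that for random noise the answer depends on the class of distributions admitted, and gave Gaussian white noise as a case in which the veto fails. Her work was prompted by the analysis of quasi-optimality for random signals in \cite{BR}. Later Jahn \cite{Jahn} proved convergence of a rule without noise level for general compact operators and general white noise. There are also oracle inequalities with unknown variance \cite{Gol}, and the veto can be avoided by restricting deterministic noise \cite{KN} or by repeating the experiment \cite{HJP}.

An algorithm can only use finitely many measurements of $Y_\delta$. The rules in \cite{BR,Jahn} optimize over infinitely many indices. The proof in \cite{Bec} uses $n$ cell averages of the data, but $n$ is a function of $\delta$. For practical use, \cite[remark 4.15]{Bec} proposes to refine the mesh until the estimates of $\delta$ settle down. This suggests the question of the present paper: \emph{can a convergent method decide from the data alone when it has measured enough, and if so, how early?}

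We show that in general it cannot, and we characterize the sets of signals on which it can. To our knowledge this question has not been treated before. The closest work is that of Blanchard, Hoffmann and Rei\ss{} \cite{BHR}, who study stopping times for the singular coefficients and obtain lower bounds by hiding signal in coefficients not yet read. In their setting $\delta$ is known and the stopping time is itself the cut-off, so the issue is adaptation of rates. Here the reconstruction is arbitrary and the issue is convergence. Two older ideas also enter. Our lower bounds are in the spirit of Le Cam's theorem that superefficiency is confined to a null set \cite{LC}, and our stopping rules resemble tests of power one \cite{Rob}.

Section \ref{sec:seq} introduces the methods and reduces their construction to a stopping problem. The main result, for a given system of measurements and arbitrary Borel sets of signals, is theorem \ref{thm:main}. In section \ref{sec:free} the method may choose its own measurements. In section \ref{sec:cost} we compute the earliest possible stopping time, for singular coefficients and for the cell averages of \cite{Bec}.

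\section{Sequential regularization methods}\label{sec:seq}

\subsection{Setting}

\begin{Ass}
$\HH_1$ and $\HH_2$ are real, separable, infinite-dimensional Hilbert spaces, and $T:\HH_1\to\HH_2$ is linear, bounded and injective. The sequence $\{w_j\}_{j\ge1}$ is an orthonormal system in $\HH_2$ whose closed span contains the range $\mathcal R(T)$. Unless stated otherwise, $\Xi$ is Gaussian white noise on $\HH_2$.
\end{Ass}

An operator with a kernel is covered by restricting it to $\ker(T)^\perp$.

\begin{Not}[Observations]
We put $\xi_j:=\ip{\Xi}{w_j}$ and $Y_j:=\ip{Tx}{w_j}+\delta\xi_j$. A superscript $n$ denotes the first $n$ terms of a sequence, so that
\[
 Y^n=L_nx+\delta\xi^n,\qquad L_nx:=(\ip{Tx}{w_j})_{j\le n}\in\RR^n .
\]
We write $\PP_{x,\delta}$ to indicate the parameters. The density of $\mathcal N(0,\delta^2I_n)$ is $\phi_\delta$, and $\gamma_n:=\mathcal N(0,I_n)$. The variable $U$ is uniform on $[0,1]$ and independent of the noise.
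\end{Not}

\begin{Def}[Sequential method]\label{def:seq}
A sequential method consists of Borel sets $A_n\subseteq[0,1]\times\RR^n$ and Borel maps $g_n:A_n\to\HH_1$, none of which depends on $\delta$. Its stopping time and its output are
\[
 N:=\inf\{n\ge1:(U,Y^n)\in A_n\},\qquad \hat x:=g_N(U,Y^N).
\]
Let $S\subseteq\HH_1$ be nonempty. The method
\begin{enumerate}
\item \emph{terminates} on $S$ if $\PP_{x,\delta}(N<\infty)=1$ for all $x\in S$ and $\delta>0$;
\item \emph{converges} on $S$ if $\lim_{\delta\to0}\PP_{x,\delta}(N<\infty,\ \|\hat x-x\|\le\epsilon)=1$ for all $x\in S$ and $\epsilon>0$.
\end{enumerate}
We remove from $A_n$ the points at which the method has stopped earlier. Then $\{N=n\}=\{(U,Y^n)\in A_n\}$.
\end{Def}

\begin{Ex}\label{ex:dict}
Consider a randomized algorithm which queries $\ip{Y_\delta}{f}$ for vectors $f$ from a countable total family, in an order depending on the answers, and then halts. After orthonormalizing the family, every query is a finite linear combination of the $Y_j$. Hence the algorithm is a sequential method. The indicator functions of rational intervals form such a family in $L^2([0,1])$, so every strategy for refining equidistant meshes is included.
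\end{Ex}

\subsection{Reduction to a stopping problem}

Our positive results use discretized Tikhonov regularization as in \cite{MP,Bec}, with $k$ measurements and parameter $1/k$:
\[
 R_k:=(k^{-1}I+L_k^*L_k)^{-1}L_k^* .
\]

\begin{Lem}\label{lem:tik}
Let $b_k(x):=\|x-R_kL_kx\|$ and $G:=\sup_k|\xi^k|/\sqrt k$. Then $b_k(x)\le\|x\|$, $b_k(x)\to0$, $\EE G^4<\infty$, and
\begin{equation}\label{eq:tik}
 \|R_kY^k-x\|\le b_k(x)+\tfrac12\,\delta kG\qquad\text{for all }k\ge1 .
\end{equation}
\end{Lem}

\begin{proof}
Spectral calculus gives $\|R_k\|\le\sqrt k/2$, hence (\ref{eq:tik}), and shows that $I-R_kL_k=(I+kL_k^*L_k)^{-1}$ is a contraction. If $x=\sum_{j\le m}c_jT^*w_j$ and $k\ge m$, then $x=L_k^*c$ and $b_k(x)=k^{-1}\|R_kc\|\le|c|/(2\sqrt k)$. These $x$ are dense, so $b_k(x)\to0$ for every $x$. Doob's $L^2$ inequality for the reverse martingale $|\xi^k|^2/k$ yields $\EE G^4<\infty$.
\end{proof}

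\begin{Conc}
If $\delta$ is known, $k=\lceil\delta^{-1/2}\rceil$ measurements suffice for convergence on all of $\HH_1$. The obstructions below therefore arise only when $\delta$ is unknown.
\end{Conc}

\begin{Prop}\label{prop:red}
Let $N_0$ be a stopping time for $\{Y_j\}$. Suppose that, for every $x\in S$, it is almost surely finite for all $\delta>0$ and tends to infinity in probability as $\delta\to0$. Put
\begin{equation}\label{eq:red}
 n:=\max\{N_0,3\},\qquad \hat\delta^2:=\frac1n\sum_{j=n+1}^{2n}Y_j^2,\qquad k:=\min\{n,\lceil\hat\delta^{-1/2}\rceil\}.
\end{equation}
Then the method $N:=2n$, $\hat x:=R_kY^k$ terminates on $S$, and $\EE\|\hat x-x\|^2\to0$ for all $x\in S$.
\end{Prop}

\begin{proof}
Given the observations up to time $n$, the variable $n\hat\delta^2/\delta^2$ is noncentral $\chi^2$ with $n$ degrees of freedom. It is stochastically larger than a central one. Therefore
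\[
 \EE[\hat\delta^2\mid n]\le\delta^2+\|Tx\|^2/n,\qquad \EE[\delta^2/\hat\delta^2\mid n]\le n/(n-2)\le3 .
\]
By the first bound $k\to\infty$ in probability, and so $\EE\,b_k(x)^2\to0$. By the second, $\EE(\delta k)^4\le8\delta^4\,\EE(1+\hat\delta^{-2})\le8\delta^4+24\delta^2$. The Cauchy--Schwarz inequality gives $\EE(\delta kG)^2\to0$, and we conclude by (\ref{eq:tik}).
\end{proof}

\subsection{Refutation of exact data}

Let $S$ be a Borel set. Then $L_nS$ is analytic and hence Lebesgue measurable \cite[theorem 21.10]{Kec}. As long as $Y^n\in L_nS$, the observations could be the exact data of an admissible signal.

\begin{Def}[Refutation time]
We set $\tau_S:=\inf\{n\ge1:Y^n\notin L_nS\}$. The set $S$ is called \emph{refutable} if
\begin{equation}\label{eq:ref}
 \lim_{n\to\infty}\gamma_n(t\,L_nS)=0\qquad\text{for every }t>0 .
\end{equation}
\end{Def}

\begin{Rem}\label{rem:CM}
We have $\{\tau_S>n\}=\{Y^n\in L_nS\}$. Thus (\ref{eq:ref}) says that $\PP_{0,\delta}(\tau_S<\infty)=1$ for all $\delta>0$. Since $\{\ip{Tx}{w_j}\}_j\in\ell^2$, the Cameron--Martin theorem shows that for fixed $\delta$ the laws of $\{Y_j\}$ under different signals are equivalent. So the signal $0$ may be replaced by any other.
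\end{Rem}

\begin{Ex}
If $TS$ is bounded, $S$ is refutable because $|\xi^n|\to\infty$. The set of linear combinations of at most $m$ elements of a basis is refutable, since $L_nS$ is a null set for $n>m$. Now let the $T^*w_j$ be linearly independent. Then no dense subspace is refutable, as $L_nS=\RR^n$. In particular, sparsity of unknown order is not refutable.
\end{Ex}

\section{The Bakushinski{\u\i} veto for sequential methods}\label{sec:veto}

\begin{Thm}\label{thm:main}\hfill
\begin{enumerate}
\item Let the $T^*w_j$ be linearly independent and let $\Xi$ be an arbitrary Hilbert-space process. No sequential method converges on $\HH_1$. More generally, none converges on $\mathcal R(\Lambda)$ if $\Lambda$ is a bounded operator on $\HH_1$ with dense range.
\end{enumerate}
Now let $\Xi$ be Gaussian white noise and let $S\subseteq\HH_1$ be a nonempty Borel set.
\begin{enumerate}\setcounter{enumi}{1}
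\item Every sequential method that converges on $S$ satisfies
\[
 N\ge\tau_S-1\qquad\PP_{x,\delta}\text{-almost surely, for all }x\in\HH_1,\ \delta>0 .
\]
If $S$ is convex and infinite-dimensional, then $N\ge\tau_S$ almost surely.
\item A sequential method that terminates and converges on $S$ exists if and only if $S$ is refutable. In that case Tikhonov regularization provides one which converges in mean square.
\end{enumerate}
\end{Thm}

\begin{Rem}[Discussion]
The independence in (1) holds for every orthonormal system if $\mathcal R(T)$ is dense, and for the singular vectors of every compact $T$. Under this condition the veto holds for sequential methods with respect to every class of noise distributions in the sense of \cite{Bec}. The choice $\Lambda=\varphi(T^*T)$ shows that a source condition of unknown radius does not help. By example \ref{ex:dict}, no stopping criterion makes a mesh refinement such as that of \cite[remark 4.15]{Bec} convergent for all these signals when the range is dense. This does not contradict the existence theorems of \cite{Bec,Jahn}, where a parameter choice may depend on the entire sequence $\{Y_j\}$.

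The bound in (2) holds at every noise level, although its hypothesis only concerns $\delta\to0$. The term $-1$ is needed in general: if $S$ is a line on which $L_1$ is injective, then $N=1$ suffices, whereas $\tau_S=2$.
\end{Rem}

We prepare the proof with two auxiliary results. The first also applies to Gaussian signals with independent coefficients of positive variance, as used in \cite{BR}.

\begin{Prop}[Random signals]\label{prop:bayes}
Let $\Xi$ be an arbitrary Hilbert-space process. Let the signal $X$ be random and independent of $(U,\Xi)$, and suppose that every $L_nX$ has an almost everywhere positive density. Then every sequential method satisfies
\[
 \limsup_{\delta\to0}\PP(N<\infty,\ \|\hat x-X\|\le C)<1\qquad\text{for all }C>0 .
\]
\end{Prop}

\begin{proof}
The law of $(U,Y^n)$ is absolutely continuous. If all $A_n$ are null sets, then $N=\infty$ almost surely and we are done. Otherwise fix $n$ such that $A_n$ has positive measure. Then so has
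\[
 E:=\{(u,a,t)\in A_n\times\RR:\ |t-\ip{Tg_n(u,a)}{w_{n+1}}|>C\|T\|+1\}.
\]
Translation is continuous in $L^1(\RR^{n+1})$. Conditioning on the noise, we see that $Y^{n+1}=L_{n+1}X+\delta\xi^{n+1}$ converges to $L_{n+1}X$ in total variation. Hence
\[
 \lim_{\delta\to0}\PP\big((U,Y^{n+1})\in E,\ \delta|\xi_{n+1}|\le1\big)=\PP\big((U,L_{n+1}X)\in E\big)>0 .
\]
On the event on the left, $N=n$ and $|\ip{T(X-\hat x)}{w_{n+1}}|>C\|T\|$, so that $\|\hat x-X\|>C$.
\end{proof}

\begin{Lem}\label{lem:fibre}
Let $S$ be convex and infinite-dimensional, and let $\Delta_m$ be the convex hull of the first $m$ points of a dense sequence in $S$. Let $L:\HH_1\to\RR^n$ be linear and bounded and $a\in\Int LS$. Then $a\in\Int L\Delta_m$ and $\dim\Delta_m>n$ for all large $m$. For every $m$ with these two properties, $L^{-1}(a)$ contains a nondegenerate segment in the relative interior of $\Delta_m$.
\end{Lem}

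\begin{proof}
The convex set $\bigcup_mL\Delta_m$ is dense in $LS$, so both have the same interior \cite[theorem 6.3]{Roc}. The vertices of a small simplex around $a$ therefore lie in $L\Delta_m$ for large $m$. Moreover $\dim\Delta_m\to\infty$, because finite-dimensional affine subspaces are closed. Linear maps carry relative interiors onto relative interiors \cite[theorem 6.6]{Roc}. Thus $a$ has a preimage in the relative interior of $\Delta_m$, and $L$ is not injective on the affine hull of $\Delta_m$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
(1) Let $X$ be the image under $\Lambda$ of a nondegenerate Gaussian vector in $\HH_1$. Since $L_n\Lambda$ is onto, $L_nX$ has a positive density. Convergence on $\mathcal R(\Lambda)$ would give $\PP(N<\infty,\|\hat x-X\|\le1)\to1$ by dominated convergence, contrary to proposition \ref{prop:bayes}.

(2) Fix $n$. For $a\in\RR^n$ define a measure on $\HH_1$ by
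\[
 \nu_a(B):=\PP\big((U,a)\in A_n,\ g_n(U,a)\in B\big).
\]
Then
\[
 \PP_{x,\delta}(N=n,\ \hat x\in B)=\int\nu_{a'}(B)\,\phi_\delta(a'-L_nx)\,da' .
\]
Let $\mathcal B$ be the family of closed balls with rational radii and centres in a countable dense subset of $\HH_1$. Almost every $a$ is a Lebesgue point of all the bounded functions $a'\mapsto\nu_{a'}(B)$, $B\in\mathcal B$. At such a point their Gaussian means converge to $\nu_a(B)$ \cite[chapter I, theorem 1.25]{SW}.

Fix such an $a$, and let $x\in S$ satisfy $L_nx=a$. For $B\in\mathcal B$ with $x\notin B$, convergence at $x$ gives
\[
 \nu_a(B)=\lim_{\delta\to0}\PP_{x,\delta}(N=n,\ \hat x\in B)=0 .
\]
These balls cover $\HH_1\setminus\{x\}$, so $\nu_a$ is concentrated on $\{x\}$. A nonzero measure cannot have this property for two different points. With the Borel set $F_n:=\{a:\nu_a(\HH_1)>0\}$ we obtain:
\begin{equation}\label{eq:unique}
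 \text{for almost every }a\in F_n\text{ there is at most one }x\in S\text{ with }L_nx=a .
\end{equation}
Consequently almost every section of the measurable set $(F_n\times\RR)\cap L_{n+1}S$ has at most one point. By Fubini's theorem this set is null. On $\{N=n\}$ we have $Y^n\in F_n$ almost surely, and $Y^{n+1}$ has a density. Hence $\PP_{x,\delta}(N=n,\ \tau_S>n+1)=0$ for all $x$ and $\delta$.

If $S$ is convex and infinite-dimensional, (\ref{eq:unique}) and lemma \ref{lem:fibre} show that $F_n\cap\Int L_nS$ is null. The boundary of a convex set is null as well. So $\PP_{x,\delta}(N=n,\ \tau_S>n)=0$.

(3) Necessity follows from (2) and remark \ref{rem:CM}. Conversely, let $S$ be refutable. We cannot apply proposition \ref{prop:red} to $\tau_S$, which need not tend to infinity. Instead we choose by inner regularity compact sets $K_n\subseteq\RR^n\setminus L_nS$ such that
\[
 \PP_{0,\delta}(Y^n\notin L_nS\cup K_n)\le1/n\qquad\text{for all }\delta\in[1/n,n].
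\]
This is possible because $\phi_\delta\le n^{2n}\phi_n$ on $\RR^n$ for these $\delta$. Put $N_0:=\inf\{n:Y^n\in K_n\}$. For fixed $\delta$ and large $n$,
\[
 \PP_{0,\delta}(N_0>n)\le\gamma_n(\delta^{-1}L_nS)+1/n\longrightarrow0 .
\]
By the Cameron--Martin theorem $N_0$ is almost surely finite for every signal. If $x\in S$, then $L_nx$ has positive distance from $K_n$, so $\PP_{x,\delta}(Y^n\in K_n)\to0$ as $\delta\to0$, for each $n$. Thus $N_0\to\infty$ in probability, and proposition \ref{prop:red} completes the proof.
\end{proof}

\section{Freely chosen measurements}\label{sec:free}

Refutability depends on the system $\{w_j\}$. We now let the method select each measurement from all of $\HH_2$, in the light of the earlier answers. For convex sets this leads to a criterion in terms of $T$ and $S$ alone.

\begin{Def}[Adaptive method]
An adaptive method is defined as in definition \ref{def:seq}, except that $w_j=w_j(U,Y^{j-1})$ is a Borel function of the past. These vectors are orthonormal for all values of the arguments, and $Y_j=\ip{Tx}{w_j}+\delta\xi_j$ with independent standard normal $\xi_j$.
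\end{Def}

Orthonormality is no restriction, since linear combinations of earlier measurements are already known. Given those measurements, the noise on their orthogonal complement is again white. For $a\in\RR^n$ we write $L_{u,a}x:=(\ip{Tx}{w_j(u,a^{j-1})})_{j\le n}$. Multiplying conditional densities shows that $(U,Y^n)$ has the density
\begin{equation}\label{eq:dens}
 (u,a)\mapsto\phi_\delta(a-L_{u,a}x).
\end{equation}

\begin{Not}
The Gaussian width of $D\subseteq\HH_2$ is $\ell(D):=\sup_F\EE\max_{w\in F}\ip{\Xi}{w}$, where $F$ runs through the nonempty finite subsets of $D$. Sets of finite width are the GB-sets of Dudley \cite{Dud}. For $x\in S$ we denote the support function and the polar of $T(S-x)$ by
\[
 h_x(w):=\sup_{x'\in S}\ip{T(x'-x)}{w}\in[0,\infty],\qquad D_x:=\{w\in\HH_2:h_x(w)\le1\}.
\]
\end{Not}

\begin{Thm}\label{thm:free}
For a nonempty convex set $S\subseteq\HH_1$ the following are equivalent.
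\begin{enumerate}
\item Some adaptive method converges on $S$.
\item $\ell(D_x)=\infty$ for every $x\in S$.
\item For some fixed orthonormal basis there is a sequential method which terminates on $S$, converges on $S$ in mean square, and also returns a number $\hat\delta$ such that $\hat\delta/\delta\to1$ in probability for every $x\in S$.
\end{enumerate}
\end{Thm}

Thus adaptivity does not enlarge the class of convex sets on which convergence is possible, and on every such set the noise level can be recovered too.

\begin{Ex}\hfill
\begin{itemize}
\item For $S=\HH_1$ we have $D_x=\ker(T^*)$. The veto holds for adaptive methods if and only if $\mathcal R(T)$ is dense.
\item Let $\mathcal R(T)$ be dense, $\{e_j\}$ an orthonormal basis of $\HH_2$, $\{\lambda_j\}$ positive and bounded, and $S=\{x:\sum_j\lambda_j^2\ip{Tx}{e_j}^2\le1\}$. Then $D_0=\{\sum_j\lambda_jc_je_j:\sum_jc_j^2\le1\}$ and $D_x\supseteq D_0/2$. A convergent method exists if and only if $\sum_j\lambda_j^2=\infty$. On the $d$-dimensional torus, a known bound for $\|Tx\|_{H^{-\sigma}}$, $\sigma\ge0$, therefore lifts the veto exactly when $\sigma\le d/2$.
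\item Let $T$ act on $L^2([0,1])$ and preserve positivity, and let $S=\{x\ge0\}$. Then $D_x$ contains $-w/(1+\|Tx\|)$ for every nonnegative unit vector $w$. These include an infinite orthogonal family of constant norm, so $\ell(D_x)=\infty$. Nonnegativity lifts the veto without any bound on the signal.
\end{itemize}
\end{Ex}

For the proof we need to control the part of the noise that an adaptive method has seen.

\begin{Lem}\label{lem:width}
Let $Z_n:=\sum_{j\le n}\xi_jw_j$ for an adaptive method, and let $0\in D\subseteq\HH_2$. Then
\[
 \PP\Big(\sup_{w\in D}\ip{Z_n}{w}\ge t\text{ for some }n\Big)\le\ell(D)/t\qquad\text{for all }t>0.
\]
\end{Lem}

\begin{proof}
We may assume $\ell(D)<\infty$. Let $\Pi_n$ be the projection onto the orthogonal complement of $w_1,\dots,w_n$. Since $w_n$ is determined before $\xi_n$ is drawn, $\exp(i\ip{Z_n}{f}-\|\Pi_nf\|^2/2)$ is a martingale with mean $\exp(-\|f\|^2/2)$, for each $f\in\HH_2$.

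Take $f_1,\dots,f_m\in D$. Add to $(\ip{Z_n}{f_k})_k$ a vector which, given $(U,\xi^n)$, is centered Gaussian with covariance $(\ip{\Pi_nf_k}{\Pi_nf_l})_{k,l}$. By the martingale identity, the sum has the characteristic function of $(\ip{\Xi}{f_k})_k$. The conditional Jensen inequality gives $\EE\max_k\ip{Z_n}{f_k}\le\ell(D)$. Letting the $f_k$ run through a countable dense subset of $D$, we find that $\sup_{w\in D}\ip{Z_n}{w}$ is a nonnegative submartingale with mean at most $\ell(D)$. Doob's maximal inequality applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:free}]
Clearly (3) implies (1).

\emph{(1) implies (2).} Suppose that an adaptive method converges on $S$ and that $\ell(D_{x_0})<\infty$ for some $x_0\in S$. Then $D_{x_0}$ is bounded, because $\EE\max\{0,\ip{\Xi}{w}\}=\|w\|/\sqrt{2\pi}$. Hence no nonzero vector is orthogonal to $T(S-x_0)$, and $S$ is infinite-dimensional.

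Let $x_0$ be the signal and write $L:=L_{U,Y^n}$. If $Y^n\notin\Int LS$, separation yields $c\in\RR^n\setminus\{0\}$ with
\[
 c\cdot L(x-x_0)\le c\cdot\delta\xi^n=:t\qquad\text{for all }x\in S .
\]
For $w:=\sum_jc_jw_j$ this means $0\le h_{x_0}(w)\le t$. Since $D_{x_0}$ is bounded, $t>0$. So $w/t\in D_{x_0}$ and $\ip{Z_n}{w/t}=1/\delta$. Lemma \ref{lem:width} now gives
\[
 \PP_{x_0,\delta}\big(Y^n\in\Int L_{U,Y^n}S\text{ for all }n\big)\ge1-\delta\,\ell(D_{x_0}).
\]
On the other hand $\PP_{x_0,\delta}(N<\infty)\to1$. By lemma \ref{lem:fibre} and (\ref{eq:dens}) there are $n$ and $m$ with $\dim\Delta_m>n$ such that the Borel set
\[
 E:=\{(u,a)\in A_n:\ a\in\Int L_{u,a}\Delta_m\}
\]
has positive Lebesgue measure.

Now let the signal $X$ be uniform on the polytope $\Delta_m\subseteq S$ and independent of $U$ and the noise. For $(u,a)\in E$ put
\[
 J_\epsilon(u,a):=\liminf_{k\to\infty}\EE\Big[\phi_{1/k}(a-L_{u,a}X)\,\mathbf 1\{\|g_n(u,a)-X\|>\epsilon\}\Big].
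\]
By (\ref{eq:dens}), Fatou's lemma and dominated convergence,
\begin{equation}\label{eq:fatou}
 \int_EJ_\epsilon\le\liminf_{k\to\infty}\PP_{X,1/k}(N=n,\ \|\hat x-X\|>\epsilon)=0\qquad\text{for all }\epsilon>0,
\end{equation}
where the probability includes the average over $X$.

Fix $(u,a)\in E$. Lemma \ref{lem:fibre} provides $x^*\ne g_n(u,a)$ in the relative interior of $\Delta_m$ with $L_{u,a}x^*=a$. The map $L_{u,a}$ sends the affine hull of $\Delta_m$ onto $\RR^n$. Choose affine coordinates in which it is the projection onto the first $n$ coordinates, and a closed cube $Q\subseteq\Delta_m$ centered at $x^*$ that does not contain $g_n(u,a)$. The measure $\PP(X\in Q,\ L_{u,a}X\in\cdot\,)$ has a constant positive density near $a$. Therefore $J_\epsilon(u,a)>0$ for all small $\epsilon$. So $E$ is covered by the sets $\{J_{1/i}>0\}$, $i\ge1$, which are null by (\ref{eq:fatou}). This is a contradiction.

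\emph{(2) implies (3).} Fix $x_0\in S$ and put $D:=\{w\in D_{x_0}:\|w\|\le1\}$. We claim that
\begin{equation}\label{eq:alt}
 TS\text{ lies in a closed affine hyperplane}\qquad\text{or}\qquad\ell(D)=\infty .
\end{equation}
Suppose that neither holds. A set of finite width is totally bounded by Sudakov's inequality \cite[theorem 3.18]{LT}, so $D':=\{w\in D:\|w\|=1\}$ is compact. No $w\in D'$ is constant on $TS$, hence for each of them there is $x\in S$ with $h_x(w)>0$. The functions $h_x$ are nonnegative and lower semicontinuous. By compactness there are $x_1,\dots,x_m\in S$ and $c\in(0,1]$ with $\sum_{i=1}^mh_{x_i}\ge c$ on $D'$. Unit vectors outside $D'$ satisfy $h_{x_0}>1$. For the mean $\bar x\in S$ of $x_0,\dots,x_m$, homogeneity gives
\[
 (m+1)\,h_{\bar x}(w)=\sum_{i=0}^mh_{x_i}(w)\ge c\max\{\|w\|,h_{x_0}(w)\}\qquad\text{for all }w\in\HH_2.
\]
Thus $D_{\bar x}\subseteq c^{-1}(m+1)D$ has finite width, contrary to (2). This proves (\ref{eq:alt}).

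Next we find unit vectors $f_1,f_2,\dots$ such that, for all $x\in S$ and $\delta>0$, almost surely one of the observable numbers
\[
 d_k:=\ip{Y_\delta}{f_k}-\sup_{x'\in S}\ip{Tx'}{f_k}=\delta\ip{\Xi}{f_k}-h_x(f_k)
\]
is positive. In the first case of (\ref{eq:alt}) we alternate between the two unit normals of the hyperplane. In the second case we choose nonzero $f_k\in D$ with $\EE\max_{k\le m}\ip{\Xi}{f_k}\to\infty$. These maxima have variance at most one by the Gaussian Poincar\'e inequality, so $\sup_k\ip{\Xi}{f_k}=\infty$ almost surely. Since $h_x(f_k)\le1+\|T(x-x_0)\|$, some $d_k$ is positive. Normalizing the $f_k$ preserves this property.

Orthonormalize the $f_k$, interleaved with a basis of $\HH_2$. This gives a basis $\{w_j\}$ with $f_k\in\operatorname{span}\{w_1,\dots,w_{2k}\}$. Let $\kappa$ be the first $k$ with $d_k>0$, and define the almost surely finite stopping time
\[
 N_0:=\max\{2\kappa,\lceil(\kappa/d_\kappa)^2\rceil\}.
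\]
The variable $\Gamma:=\sup_k|\ip{\Xi}{f_k}|/k$ is almost surely finite. For $x\in S$ we have $d_\kappa\le\delta\kappa\Gamma$, and so $N_0\ge(\delta\Gamma)^{-2}\to\infty$. Proposition \ref{prop:red} provides the method. For $n$ and $\hat\delta$ from (\ref{eq:red}), the triangle inequality and $n\delta^2\ge\Gamma^{-2}$ yield
\[
 \bigg|\frac{\hat\delta}{\delta}-\Big(\frac1n\sum_{j=n+1}^{2n}\xi_j^2\Big)^{1/2}\bigg|
 \le\Gamma\Big(\sum_{j>n}\ip{Tx}{w_j}^2\Big)^{1/2}\longrightarrow0 .
\]
The strong law of large numbers gives $\hat\delta/\delta\to1$.
\end{proof}

\section{The earliest stopping time}\label{sec:cost}

Theorem \ref{thm:main} (2) turns the question of cost into the computation of $\tau_S$. We carry this out for two discretizations.

\subsection{Singular coefficients}

\begin{Not}[Setting]\label{not:svd}
Let $T$ be compact with singular system $\{(s_j;v_j,u_j)\}$, where $s_j$ is nonincreasing and $s_j\asymp j^{-r}$ with $r>0$. We take $w_j=u_j$ and $S=\{x:\|x\|<M\}$, and put
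\[
 z_j:=Y_j/s_j,\qquad V_k:=\sum_{j\le k}s_j^{-2},\qquad \hat x_k:=\sum_{j\le k}z_jv_j\quad(k\ge0).
\]
The refutation time is $\tau=\inf\{n:\sum_{j\le n}z_j^2\ge M^2\}$.
\end{Not}

\begin{Def}[Numerical procedure]\label{def:proc}\hfill
\begin{center}
\begin{tabular}{ll}
\hline
Read: & $z_1,z_2,\dots$ until the sum of their squares reaches $M^2$, at time $\tau$;\\
Estimate: & $\hat\delta^2:=\sum_{\tau/2<j\le\tau}z_j^2\,\big/\,(V_\tau-V_{\lfloor\tau/2\rfloor})$;\\
Choose: & the first minimizer $\hat k$ of $\Psi_k:=2\hat\delta^2V_k-\sum_{j\le k}z_j^2$ over $0\le k\le\tau$;\\
Return: & $\hat x_{\hat k}$.\\
\hline
\end{tabular}
\end{center}
\end{Def}

The choice of $\hat k$ is unbiased risk estimation, whose efficiency is classical \cite{Shi,CGPT}. The point of the next theorem is that the data available at the earliest admissible time already suffice for it.

\begin{Thm}\label{thm:opt}
In the setting of notation \ref{not:svd}, let $x\in S$.
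\begin{enumerate}
\item The procedure terminates and converges on $S$. Every sequential method that converges on $S$ satisfies $N\ge\tau$ almost surely.
\item As $\delta\to0$, almost surely $\delta^2V_\tau\to M^2-\|x\|^2$ and $\hat\delta/\delta\to1$. For $s_j=j^{-r}$ this gives
\[
 \tau\sim\Big((2r+1)\,\frac{M^2-\|x\|^2}{\delta^2}\Big)^{1/(2r+1)} .
\]
\item If $\ip{x}{v_j}\ne0$ for infinitely many $j$, then
\[
 \frac{\|\hat x_{\hat k}-x\|}{\inf_{k\ge0}\|\hat x_k-x\|}\longrightarrow1\qquad\text{in probability.}
\]
\end{enumerate}
\end{Thm}

\begin{proof}
Write $x_j:=\ip{x}{v_j}$ and
\[
 B_k:=\sum_{j>k}x_j^2,\qquad \tilde V_k:=\sum_{j\le k}s_j^{-2}\xi_j^2,\qquad C_k:=\sum_{j\le k}x_js_j^{-1}\xi_j .
\]
Since $s_k^{-2}/V_k\asymp1/k$, we have $V_{k-1}/V_k\to1$, and Kolmogorov's strong law gives $\tilde V_k/V_k\to1$ almost surely. We work on this event. From $|C_k|\le|C_m|+(B_m\tilde V_k)^{1/2}$ for $k\ge m$ we get $C_k=o(\sqrt{V_k})$. Hence
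\begin{equation}\label{eq:sum}
 \sum_{j\le k}z_j^2=\|x\|^2-B_k+2\delta C_k+\delta^2\tilde V_k=\|x\|^2+\delta^2V_k+e_k,
\end{equation}
where $|e_k|\le\epsilon_k(1+\delta^2V_k)$ with a sequence $\epsilon_k\to0$ that does not depend on $\delta$.

\emph{Part (2).} By (\ref{eq:sum}), $\tau$ is finite. Since $\|x\|<M$, it tends to infinity as $\delta\to0$. Applying (\ref{eq:sum}) with $k=\tau-1$ and $k=\tau$ gives $\delta^2V_\tau\to M^2-\|x\|^2>0$. As $V_k-V_{\lfloor k/2\rfloor}\asymp V_k$, it follows that
\[
 \frac{\hat\delta^2}{\delta^2}=1+\frac{e_\tau-e_{\lfloor\tau/2\rfloor}}{\delta^2(V_\tau-V_{\lfloor\tau/2\rfloor})}\longrightarrow1 .
\]

\emph{Part (1).} With the risk $\rho_k:=B_k+\delta^2V_k$ we have, for all $k\ge0$,
\begin{equation}\label{eq:dec}
\begin{split}
 \|\hat x_k-x\|^2&=\rho_k+\delta^2(\tilde V_k-V_k),\\
 \Psi_k+\|x\|^2&=\rho_k-\delta^2(\tilde V_k-V_k)+2(\hat\delta^2-\delta^2)V_k-2\delta C_k .
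\end{split}
\end{equation}
Since $\delta^2V_\tau$ stays bounded, all terms on the right other than $\rho_k$ tend to zero uniformly in $k\le\tau$. Also $\min_{k\le\tau}\rho_k\to0$. Therefore $\hat x_{\hat k}\to x$ almost surely. The bound $N\ge\tau$ is theorem \ref{thm:main} (2).

\emph{Part (3).} Let $k_*$ minimize $\rho_k$ over $k\ge0$ and put $\rho_*:=\rho_{k_*}$. Then $\rho_*\to0$. This implies $k_*\le\tau$ for small $\delta$, and $k_*\to\infty$ because every $B_k$ is positive. From $\rho_k\ge\delta^2\max\{V_k,V_{k_*}\}$ we obtain
\[
 \sup_k\frac{\delta^2|\tilde V_k-V_k|+|\hat\delta^2-\delta^2|V_k}{\rho_k}\longrightarrow0 .
\]
For the last term in (\ref{eq:dec}) we use the H\'ajek--R\'enyi inequality \cite{HR}: for independent centered $\zeta_j$ and positive nondecreasing $c_k$,
\[
 \PP\Big(\sup_k\frac{|\zeta_1+\dots+\zeta_k|}{c_k}>\epsilon\Big)\le\frac1{\epsilon^2}\sum_j\frac{\EE\zeta_j^2}{c_j^2}.
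\]
We apply it upwards from $k_*$ with the weights $\max\{\rho_*,\delta^2V_k\}\le\rho_k$, and downwards from $k_*$ with the weights $(\rho_*+B_k)/2\le\rho_k$. This gives
\[
\begin{split}
 \epsilon^2\,\PP\Big(\sup_k\frac{\delta|C_k-C_{k_*}|}{\rho_k}>\epsilon\Big)
 &\le\sum_{j>k_*}\frac{s_j^{-2}x_j^2}{\rho_*V_j}+4\delta^2s_{k_*}^{-2}\sum_{j\le k_*}\frac{B_{j-1}-B_j}{(\rho_*+B_{j-1})^2}\\
 &\le5\sup_{j\ge k_*}\frac{s_j^{-2}}{V_j}\longrightarrow0 .
\end{split}
\]
Here we used $B_{k_*}\le\rho_*$ and $\delta^2V_{k_*}\le\rho_*$, and bounded the second sum by $\int_0^\infty(\rho_*+t)^{-2}dt=1/\rho_*$. By (\ref{eq:dec}), both $\|\hat x_k-x\|^2$ and $\Psi_k+\|x\|^2+2\delta C_{k_*}$ equal $\rho_k(1+o_{\PP}(1))$, uniformly in $k$. Since $\Psi_{\hat k}\le\Psi_{k_*}$ for small $\delta$, the assertion follows.
\end{proof}

\begin{Rem}
Overestimating $M$ increases the number of measurements but does not affect the asymptotic accuracy in (3). By theorem \ref{thm:main} (1), no data driven choice of $M$ gives convergence for all signals.
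\end{Rem}

\subsection{Cell averages}

We return to the discretization of \cite{Bec}. Let $\HH_2=L^2([0,1])$ and let $\{w_j\}$ be the Haar basis. For dyadic $n$, knowing $Y^n$ is the same as knowing the averages
\[
 \bar Y_{n,j}=n\int_{(j-1)/n}^{j/n}Tx(t)\,dt+\delta\sqrt n\,\eta_{n,j},\qquad j=1,\dots,n,
\]
where $\eta_{n,1},\dots,\eta_{n,n}$ are independent and standard normal. We write $[\,\cdot\,]_\beta$ for the H\"older seminorm of order $\beta\in(0,1]$. The proof in \cite{Bec} assumes $\beta>1/2$ and takes $n\asymp\delta^{-1/\beta}$. Given a bound $M>0$ on the seminorm, the optimal order is
\[
 n_\delta:=\big(\delta^2\log(1/\delta)\big)^{-1/(1+2\beta)} .
\]

\begin{Prop}
Let $S=\{x:[Tx]_\beta\le M\}$.
\begin{enumerate}
\item There are a constant $C$ and a sequential method which terminates on $S$, converges on $S$ in mean square, and satisfies $\PP_{x,\delta}(N\le Cn_\delta)\to1$ for all $x\in S$.
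\item Suppose that $C_c^\infty(0,1)\subseteq\mathcal R(T)$, as is the case for the integration operator. If $[Tx]_\beta<M$, there is $c>0$ such that every sequential method converging on $S$ satisfies $\PP_{x,\delta}(N\ge cn_\delta)\to1$.
\end{enumerate}
\end{Prop}

\begin{proof}
We use two facts. The largest modulus of $n$ independent standard normal variables is $(1+o_{\PP}(1))\sqrt{2\log n}$. And if $t>0$ is fixed and $n\in[tn_\delta,2tn_\delta)$ is dyadic, then for small $\delta$
\begin{equation}\label{eq:scale}
 \delta\,n^{\beta+1/2}\sqrt{\log n}\asymp t^{\beta+1/2},
\end{equation}
with constants depending only on $\beta$.

(1) Let $N_0$ be the first dyadic $n\ge2$ at which two adjacent averages differ by more than $2Mn^{-\beta}$. For $x\in S$ the exact averages differ by at most $Mn^{-\beta}$, so $N_0\to\infty$ in probability. Looking at disjoint pairs of cells, we get
\[
 \PP_{x,\delta}(N_0>n)\le\PP\Big(\delta\,n^{\beta+1/2}\max_{i\le n/2}|\eta_{n,2i}-\eta_{n,2i-1}|\le3M\Big).
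\]
For fixed $\delta$ this tends to zero as $n\to\infty$. By (\ref{eq:scale}) it also tends to zero as $\delta\to0$ if $n\in[tn_\delta,2tn_\delta)$ and $t$ is large. Now apply proposition \ref{prop:red}.

(2) Choose $\psi\in C_c^\infty(0,1)$ with integral one and put $f(v):=\delta\sqrt n\sum_j\eta_{n,j}\,\psi(nv-j+1)$. Then $Tx+f\in\mathcal R(T)$ has exactly the observed averages, and
\[
 [f]_\beta\le(2\|f\|_\infty)^{1-\beta}\|f'\|_\infty^\beta\le C_\psi\,\delta\,n^{\beta+1/2}\max_j|\eta_{n,j}| .
\]
Let $n\in[cn_\delta,2cn_\delta)$ be dyadic with $c$ small. By (\ref{eq:scale}), $[f]_\beta\le M-[Tx]_\beta$ with probability tending to one, and then $\tau_S>n$. The set $S$ is closed, convex and infinite-dimensional, so $N\ge\tau_S$ by theorem \ref{thm:main} (2).
\end{proof}

\section{Conclusion}

White noise reveals its level to an observer of the whole data sequence. But if the range of the operator is dense, every finite part of that sequence is also the exact data of some signal, and this restores the Bakushinski{\u\i} veto for methods that have to stop. The veto is lifted precisely by a priori information which the noisy data almost surely violate. The first violation is, up to one measurement, a lower bound for the stopping time, and for a norm bound in a mildly ill-posed problem this bound is attained.

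Two cases remain open. For nonconvex sets we have a criterion for each fixed system of measurements, but none for freely chosen ones. For non-Gaussian noise we have proved the veto on the whole space, but we have not characterized the sets of signals that escape it.

\end{document}
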